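# On the Arithmetic Nature of the Limit of a Matrix Splitting Algorithm for the Symmetric Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a symmetric positive semi-definite linear complementarity problem has many solutions, a regular matrix splitting algorithm converges to one of them. We ask what kind of numbers the coordinates of this limit are. If the problem, the splitting and the starting point are rational, we show that the limit is rational, with no nondegeneracy assumption. More generally, if a repeated sweep makes $n+m$ coordinate updates on $n$ variables and the iterates converge, then the coordinates of the limit, together with 1, span a space of dimension at most $m+1$ over the rationals. For coordinate descent we prove a converse, which determines exactly the vectors that occur as part of a limit. In particular, visiting $m$ coordinates twice per sweep can produce $m$ algebraically independent numbers. Finally, the rational limit of the cyclic method cannot be computed exactly. For one fixed matrix it is undecidable, given the linear term, whether the first coordinate of the limit is zero.

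KEY WORDS: Linear complementarity, matrix splitting, coordinate descent, degeneracy, conservation law, transcendence, undecidability.

## 1. Introduction

We are concerned with the convex quadratic program

$$\begin{array}{ll}\text{Minimize} & f(x)=\langle x,Mx\rangle/2+\langle q,x\rangle\\ \text{subject to} & 0\le x_i\le c_i,\qquad i=1,\dots,n,\end{array}\tag{P}$$

where $M$ is symmetric positive semi-definite, $q\in\mathbb R^n$ and $c_i\in[0,\infty]$. When no upper bound is finite, the optimality conditions of (P) form the symmetric linear complementarity problem. The following is assumed throughout.

**Assumption A.** (P) has an optimal solution.

Choose nonempty blocks $I_1,\dots,I_h$, possibly overlapping, which cover $\{1,\dots,n\}$. For each $j$ choose a matrix $B^j$, not necessarily symmetric, such that $2B^j-M_{I_jI_j}$ is positive definite. [This says that $(B^j,M_{I_jI_j}-B^j)$ is a regular splitting.] *Step $j$* replaces a feasible $x$ by the unique $y$ which agrees with $x$ outside $I=I_j$ and satisfies

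$$y_I=\big[\,y_I-\big(B^j(y_I-x_I)+M_Ix+q_I\big)\,\big]^+,\tag{1.1}$$

where $[\cdot]^+$ projects each coordinate onto its interval.

**Periodic Splitting Algorithm.** Start from a feasible $x^0$. Obtain $x^{r+1}$ from $x^r$ by a *sweep*, consisting of steps $1,\dots,h$ in this order.

We call
$$m=\mathrm{Card}(I_1)+\dots+\mathrm{Card}(I_h)-n$$
the *excess* of the sweep. The matrix splitting algorithm studied by Luo and Tseng [LuT89] is the case $h=1$. It has excess zero and includes gradient projection and point SOR [Cry71].

If $M$ has positive diagonal, $I_j=\{i_j\}$ and $B^j=M_{i_ji_j}$, then each step minimizes $f$ along one coordinate. We call this *coordinate descent in the order* $i_1,\dots,i_h$. The cyclic order $1,\dots,n$ gives Hildreth's method [Hil57].

Two convergence results will be used.

**(C1)** If $m=0$, then $\{x^r\}$ converges to an optimal solution [LuT89, Theorems 1 and 3].

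**(C2)** For coordinate descent in any order as above, $\{x^r\}$ converges geometrically to an optimal solution [LuT92b, Theorem 2.1].

Neither result identifies the limit $x^\infty$, which may be one of a continuum of solutions. Suppose that all the data are rational. Every iterate is then rational. *Is the limit rational, and if not, which numbers can it contain?*

If the active bounds eventually stop changing, the tail of the iteration is affine and its limit is rational, as in the theory of singular linear systems [Kel65]. The difficulty comes from coordinates that leave and rejoin a bound forever, which were also the main obstacle in [LuT89]. A general piecewise affine iteration with such behavior can converge to a transcendental number. For rational data we obtain the following answers.

1. With excess zero the limit is always rational. With excess $m$, the limit, if it exists, lies in a rational affine subspace of dimension at most $m$ (Theorem 1).
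2. For coordinate descent there is only one other restriction, which is shared by every geometrically convergent piecewise affine algorithm (Theorem 3). With a single repeated coordinate, coordinate descent can reach every nonnegative number that any such algorithm can reach. With $m$ repeated coordinates, the limit can have transcendence degree $m$ (Theorem 5).
3. Although the limit of Hildreth's method is rational, no algorithm writes it down as a list of fractions, even for one fixed matrix (Theorem 4).

Work since [LuT89] has concentrated on the rate of convergence [LuT92a], [LuT92b], [WaL14], [GlI26], and on identification of the active bounds under nondegeneracy [KBGSV20]. We know of no earlier treatment of the present question for degenerate problems. The closest result is the coordinate separation lemma [LuT89, Lemma 8]. It bounds the influence of the coordinates near the boundary by their largest deviation, however often they move. Our Lemma 2 is an exact counterpart of that estimate. Pathologies of block coordinate descent on general smooth convex functions are given in [BoP22]; our examples are nonnegative least squares problems.

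Our constructions borrow several ideas. Piecewise affine maps can simulate Turing machines [Moo90], [KCG94], and this leads to undecidability results for systems that need not converge [BBKT01]. The use of a clock to make a symmetric network imitate a nonsymmetric one comes from the theory of Hopfield nets [SiO03]. There the energy is nonconvex and the network grows with the memory used. Here the cost is convex, the matrix is fixed, and every run converges geometrically. Other sources are credited where they are used.

Section 2 derives a conservation law and the bound on the dimension. Section 3 shows that coordinate descent can simulate piecewise linear iterations. Section 4 combines the two to characterize the limits, and Section 5 gives the applications. Two auxiliary facts are proved in Appendix A.

As for notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $M_I$ for the rows of $M$ indexed by $I$, $M_{IJ}$ for a submatrix, $e_i$ for a unit vector, and $\mathbf 1$ for a vector of ones. Superscripts on vectors are indices, and $F^k$ is the $k$-fold composite of a map $F$.

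A function is *piecewise affine* if it is built from affine functions with rational coefficients by finitely many rational linear combinations and maxima. It is *piecewise linear* if no constant terms are used. These terms apply to maps coordinatewise. Thus continuity and rationality are part of the definition.

## 2. A Conservation Law for Regular Splittings

Let $\mathbb K$ be any subfield of $\mathbb R$ containing the entries of $M,q,x^0,B^1,\dots,B^h$ and the finite $c_i$.

Call $(j,i)$ a *slot* if $i\in I_j$. There are $n+m$ slots. Let $\delta^r\in\mathbb R^{n+m}$ have as its $(j,i)$ entry the change made to $x_i$ by step $j$ of sweep $r$. Let $E$ be the $n\times(n+m)$ matrix whose $(j,i)$ column is $e_i$. Then

$$x^{r+1}-x^r=E\delta^r.\tag{2.1}$$

Put $\hat M=E^TME$. Let $\hat B$ be the block lower triangular matrix with diagonal blocks $B^j$ and with $(j,l)$ block $M_{I_jI_l}$ for $l<j$.

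**Lemma 1.**

(a) $\hat B$ is positive definite.

(b) $x^r\in\mathbb K^n$ for all $r$. Once we specify which bounds are active after each step of the first $r$ sweeps, $x^r$ is an affine function of $(q,x^0)$.

(c) If $\{x^r\}$ converges, then $\delta^r\to0$.

**Proof.** The matrix $\hat B+\hat B^T-\hat M$ is block diagonal, with positive definite blocks $B^j+(B^j)^T-M_{I_jI_j}$. Since $\hat M$ is positive semi-definite, (a) follows.

In (1.1), the coordinates that end strictly between their bounds solve a linear system whose matrix is a principal submatrix of $B^j$. This matrix is invertible by (a). The remaining coordinates of $y_I$ equal $0$ or $c_i$. Induction on the steps gives (b).

A step with displacement $d=y_I-x_I$ lowers $f$ by at least $\langle d,(2B^j-M_{II})d\rangle/2$ [LuT89, Lemma 2]. Since $f(x^r)-f(x^{r+1})\to0$, this gives (c). **Q.E.D.**

Suppose now that $x^r\to x^\infty$. Let $J$ be the set of slots $(j,i)$ with $0<x_i^\infty<c_i$, let $\tilde J$ be the set of the other slots, and let

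$$\mathcal V=\{\,v\in\mathbb R^{n+m}\mid v_{\tilde J}=0,\ \hat Mv=0\,\}.$$

The next lemma holds however irregularly the coordinates in $\tilde J$ move.

**Lemma 2 (Conservation).** We have $(E^T\nabla f(x^\infty))_J=0$, and there is a $t$ such that

$$\langle v,\hat B\delta^r\rangle=0,\qquad\forall\,v\in\mathcal V,\quad\forall\,r\ge t.$$

**Proof.** By Lemma 1 (c), the intermediate points of the sweeps also tend to $x^\infty$. So from some sweep $t$ on, every slot in $J$ leaves its coordinate strictly between the bounds. For these slots (1.1) reads

$$\big(\hat B\delta^r+E^T\nabla f(x^r)\big)_J=0,\qquad\forall\,r\ge t.\tag{2.2}$$

Letting $r\to\infty$ proves the first claim.

Let $v\in\mathcal V$. Then $\langle Ev,MEv\rangle=0$, and semi-definiteness gives $MEv=0$. Hence $\langle v,E^T\nabla f(x)\rangle$ does not depend on $x$. It vanishes at $x^\infty$, so it vanishes at $x^r$. Taking the inner product of (2.2) with $v_J$ completes the proof. **Q.E.D.**

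An affine subspace is *defined over* $\mathbb K$ if it is the solution set of linear equations with coefficients in $\mathbb K$.

**Theorem 1.** Consider the periodic splitting algorithm with excess $m$.

(a) If $x^r\to x^\infty$, then $x^\infty$ lies in an affine subspace of dimension at most $m$ defined over $\mathbb K$. Consequently

$$\dim_{\mathbb K}\operatorname{span}_{\mathbb K}\{1,x_1^\infty,\dots,x_n^\infty\}\le m+1,\tag{2.3}$$

and $\mathbb K(x_1^\infty,\dots,x_n^\infty)$ has transcendence degree at most $m$ over $\mathbb K$. If $m=0$, the limit exists and belongs to $\mathbb K^n$.

(b) Fix $M$, $c$, the blocks and the splittings. There are countably many affine maps $\Psi_k$, and subspaces $\mathcal S_k$ of dimension at most $m$, such that every convergent run satisfies $x^\infty\in\Psi_k(q,x^0)+\mathcal S_k$ for some $k$.

**Proof.** Let $\mathcal D$ be the subspace of all $\delta$ with $\langle v,\hat B\delta\rangle=0$ for every $v\in\mathcal V$. By (2.1) and Lemma 2, $x^r-x^t\in E\mathcal D$ for all $r\ge t$. Since $E\mathcal D$ is closed, $x^\infty=x^t+E\delta$ for some $\delta\in\mathcal D$.

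Let $H$ be the set of indices $i$ with $x_i^\infty\in\{0,c_i\}$. Using the first claim of Lemma 2, we see that $\delta$ solves the linear system

$$\langle v,\hat B\delta\rangle=0,\qquad\forall\,v\in\mathcal V,\tag{2.4a}$$
$$(\hat M\delta)_J=-\big(E^T\nabla f(x^t)\big)_J,\tag{2.4b}$$
$$(E\delta)_i=x_i^\infty-x_i^t,\qquad\forall\,i\in H.\tag{2.4c}$$

The space $\mathcal V$ has a basis with entries in $\mathbb K$. By Lemma 1 (b) and the definition of $H$, the right-hand sides are in $\mathbb K$. So the solution set of (2.4) is defined over $\mathbb K$.

To bound its dimension, consider a solution $\delta$ of the homogeneous system with $\delta_{\tilde J}=0$. By (2.4b), $\langle\delta,\hat M\delta\rangle=0$, so $\delta\in\mathcal V$. Then (2.4a) gives $\langle\delta,\hat B\delta\rangle=0$, and $\delta=0$ by Lemma 1 (a). Thus a homogeneous solution is determined by $\delta_{\tilde J}$.

The equations (2.4c) involve disjoint nonempty subsets of $\tilde J$, so they are independent conditions on $\delta_{\tilde J}$. If $\nu_i$ is the number of blocks containing $i$, the dimension is therefore at most

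$$\sum_{i\in H}(\nu_i-1)\le m.\tag{2.5}$$

Applying $\delta\mapsto x^t+E\delta$ gives the required affine subspace. We may write $x^\infty=a^0+\lambda_1a^1+\dots+\lambda_ma^m$ with $a^l\in\mathbb K^n$ and $\lambda_l\in\mathbb R$. This gives (2.3) and the bound on the transcendence degree. The last assertion of (a) uses (C1).

For (b), classify the runs by $t$, by the bounds active after each step of the first $t$ sweeps, and by the bounds active at $x^\infty$. There are countably many classes. Within one class, (2.4) has a fixed matrix and a right-hand side affine in $(q,x^0)$. Solving it with the pseudo-inverse gives $\Psi_k$, and the image of its null space under $E$ gives $\mathcal S_k$. **Q.E.D.**

**Remark 1.** If $\nabla_if(x^\infty)\ne0$, then (1.1) eventually holds $x_i$ at a bound. After increasing $t$, we may require in the definition of $\mathcal D$ that $\delta$ vanish on the slots of $i$. So only indices $i\in H$ with $\nabla_if(x^\infty)=0$ contribute to (2.5). An irrational limit from rational data thus needs a coordinate that is both repeated and degenerate.

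## 3. A General Simulation Theorem

In this section we apply coordinate descent, from $x^0=0$, to problems of the form

$$\text{Minimize }\ \|Ax-b\|^2/2\quad\text{subject to }\ x\ge0,\tag{3.1}$$

where $A$ is rational and has no zero column. This is (P) with $M=A^TA$ and $q=-A^Tb$. The limit exists by (C2), and $[\cdot]^+$ is now the positive part.

We follow the residual $s=b-Ax$, as in the equivalence between coordinate descent and Dykstra's algorithm (see [Tib17]). A visit to a coordinate with column $a$ replaces $x_i$ by $[x_i+\langle a,s\rangle/\|a\|^2]^+$.

The construction has three parts. We first find columns that apply a prescribed linear contraction to the residual and add a prescribed timing signal. We then show that a simple register machine, using only a contraction, can evaluate any piecewise linear map. Finally we realize each register by one coordinate of $x$.

A *pair* consists of two columns $a$ and $-a$, visited consecutively.

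**Lemma 3.**

(a) A pair replaces $s$ by its orthogonal projection onto $a^\perp$, whatever the values of its two variables.

(b) A visit to a variable $x_i$ with column $e_j$ replaces $(x_i,s_j)$ by $(\max\{x_i+s_j,0\},\,\min\{x_i+s_j,0\})$.

**Proof.** After the visit to $a$ we have $\langle a,s\rangle\le0$. The variable of $-a$ therefore does not decrease, so its bound plays no role, and afterwards $\langle a,s\rangle=0$. Both visits change $s$ by multiples of $a$. This proves (a), and (b) is the update formula. **Q.E.D.**

The following is proved in Appendix A. Products of orthogonal projections are studied in [KuW89], [Oik99]; we need a version with rational normals.

**Fact 1.** Let $T$ be a rational $N\times N$ matrix with $\|T\|<1$. For some $N'$, the map $(s,s')\mapsto(Ts,0)$ on $\mathbb R^N\times\mathbb R^{N'}$ is a finite product of orthogonal projections onto hyperplanes $a^\perp$ with $a$ rational.

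Given an integer $p\ge1$ and a rational $\theta\in(0,1)$, a *signal* is a sequence of rational vectors $\phi^0,\phi^1,\dots$ with $\phi^{r+p}=\theta\phi^r$ for all $r$.

**Lemma 4 (Clock).** Let $\Theta$ be a rational square matrix with $\|\Theta\|<1$, and let $\{\phi^r\}$ be a signal of the same dimension. There are rational vectors $\chi^0,\chi^1,\dots$ and a finite list of rational pairs which, for every $u$ and $r$, takes the residual $(u,\chi^r)$ to $(\Theta u+\phi^r,\chi^{r+1})$.

**Proof.** Choose rationals $1=\rho_0>\rho_1>\dots>\rho_p=\theta$. On $\mathbb R^p$, with basis $e_0,\dots,e_{p-1}$, define

$$Se_j=(\rho_{j+1}/\rho_j)\,e_{(j+1)\bmod p},\qquad\Phi e_j=\phi^j/\rho_j.$$

Then $\|S\|<1$. For $r=kp+j$ with $0\le j<p$, we have $S^re_0=\theta^k\rho_je_j$, and so $\Phi S^re_0=\phi^r$. For a large integer $K$, the matrix

$$T=\begin{bmatrix}\Theta&\Phi/K\\0&S\end{bmatrix}$$

has norm less than 1. Apply Fact 1 and Lemma 3 (a), with $\chi^r=(KS^re_0,0)$. **Q.E.D.**

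We will place this list at the end of the sweep, include $\chi^0$ in $b$, and let all other columns vanish on the entries occupied by $\chi^r$. These entries are omitted from the notation below.

A *machine* consists of a rational square matrix $\Gamma$ and a program of $p$ steps. Its state is a vector $y$, whose coordinates are called *registers*. At each step the program assigns to every register one of three instructions, and all are executed simultaneously:

$$\text{hold: }y_i\leftarrow y_i;\qquad\text{load: }y_i\leftarrow(\Gamma y)_i;\qquad\text{max: }y_i\leftarrow\max\{y_i,(\Gamma y)_i\}.$$

Lemma 4 forces $\Gamma$ to be a contraction, whereas the maps to be simulated may expand distances. We recover the lost size by loading registers at different times. That delays can amplify is known from chaotic relaxation [ChM69]. Our device uses the unboundedness of triangular truncation [KwP70], which also underlies the SOR examples of [Osw94].

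**Lemma 5.** For each piecewise linear $G:\mathbb R^d\to\mathbb R^d$ there is a machine, with $\|\Gamma\|\le1/2$ and $p\ge4$, whose program takes $y^0=(w,0)$ to $y^p=(G(w),0)$ for every $w$. The first $d$ registers contain $w$ at times $0$ and $1$, zero at times $2,\dots,p-2$, and $G(w)$ at times $p-1$ and $p$.

**Proof.** Using $\max\{a,a'\}=a+[a'-a]^+$ and $a=[a]^+-[-a]^+$, we can write $G$ as an alternating composite of rational linear maps and positive parts. After rescaling the linear maps,

$$\gamma\,G(w)=Q_l\big[\,Q_{l-1}\cdots[\,Q_1w\,]^+\cdots\big]^+,$$

where $l\ge1$, $\gamma>0$ is rational, and each $Q_j$ is rational with $\|Q_j\|\le1/2$.

Let $N$ be a perfect square and let $\mu\in(0,1]$ be rational; both are chosen below. Arrange the registers in a ring of layers $R_0,\dots,R_{l+2}$. The layer $R_0$ consists of the first $d$ registers. Each of $R_{l+1}$ and $R_{l+2}$ consists of $N$ groups of $d$ registers. The matrix $\Gamma$ feeds each layer only from its predecessor, as follows.

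- For $1\le j\le l$, the layer $R_j$ receives $Q_j$ times $R_{j-1}$.
- Each group of $R_{l+1}$ receives $1/(2\sqrt N)$ times $R_l$.
- Group $i$ of $R_{l+2}$ receives the sum, over $j\ne i$, of $1/(8(j-i))$ times group $j$ of $R_{l+1}$.
- The layer $R_0$ receives $\mu/(2\sqrt N)$ times the sum of the groups of $R_{l+2}$.

By Hilbert's inequality [HLP52], the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$. So each block of $\Gamma$ has norm at most $1/2$. There is one block in each block row and each block column, and hence $\|\Gamma\|\le1/2$.

In the program, registers not mentioned hold. Suppose that all layers but one are zero. A *transfer* out of that layer takes two steps. First its successor executes load or max, and so acquires its input or the positive part of its input. Then the layer itself executes load. This clears it, since its predecessor is zero.

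The program begins with transfers into $R_1,\dots,R_{l+1}$, using max for the first $l-1$ of them and load for the last two. Each group of $R_{l+1}$ then contains $\gamma G(w)/(2\sqrt N)$, and all other layers are zero.

Next come $N$ steps. In the $i$-th of them, group $i$ of $R_{l+1}$ and group $i$ of $R_{l+2}$ both load. The former is cleared. The latter receives contributions only from the groups $j>i$, because the groups $j<i$ have already been cleared.

The program ends with a transfer, by load, from $R_{l+2}$ into $R_0$. All other layers are then zero, and $R_0$ contains $\mu\gamma\,\omega_NG(w)$, where

$$\omega_N=\frac1{32N}\sum_{1\le i<j\le N}\frac1{j-i}\ \ge\ \frac{\ln N-1}{32}.$$

Choose $N$ with $\gamma\omega_N\ge1$, and put $\mu=1/(\gamma\omega_N)$. The stated history of $R_0$ follows from the first and last transfers. **Q.E.D.**

We can now prove the main result of this section. It says that the cyclic order can record the supremum along an orbit, and that each repeated coordinate can record a sum.

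**Theorem 2.** Let $G:\mathbb R^d\to\mathbb R^d$ be piecewise linear and let $W\subseteq\mathbb R^d$. Write $w^k=G^k(w)$. Suppose that, for some $\kappa$ and some $\theta\in(0,1)$,

$$\|w^k\|\le\kappa\,\theta^k,\qquad\forall\,w\in W,\quad\forall\,k\ge0.$$

(a) There are a rational matrix $A$ and a rational affine map $b(\cdot)$ with the following property. For each $w\in W$, cyclic coordinate descent on (3.1), with $b=b(w)$ and $x^0=0$, has
$$x_1^\infty=\sup_{k\ge0}w_1^k.$$

(b) Let $1\le m\le d$, and let $\Pi$ extract the first $m$ coordinates of a vector. Let $L$ be a rational $\ell\times m$ matrix and let $\eta\in\mathbb Q^\ell$. Suppose that

$$\eta+L\sum_{0\le j<k}\Pi w^j\ge0,\qquad\forall\,w\in W,\quad\forall\,k\ge0.\tag{3.2}$$

Then there are a rational $A$, a rational affine $b(\cdot)$, and an order visiting $m$ coordinates twice and all others once, such that for each $w\in W$ the run with $b=b(w)$ and $x^0=0$ has
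$$(x_1^\infty,\dots,x_\ell^\infty)=\eta+L\sum_{j\ge0}\Pi w^j.$$

**Proof.** Increase $\theta$, if necessary, to make it rational. Run the program of Lemma 5 repeatedly from $y^0=(w,0)$, so that $y^{kp}=(w^k,0)$. A step at most doubles the norm of the state. Hence there is an integer $K$, independent of $w\in W$, such that $\tau_r=K\theta^{\lfloor r/p\rfloor}$ satisfies

$$\|y^r-\Gamma y^r\|\le\tau_r,\qquad\|y^r-y^{r+1}\|\le\tau_{r+1},\qquad\forall\,r\ge0.\tag{3.3}$$

Let $(\alpha_i^r,\beta_i^r)$ be $(0,-\tau_r)$, $(-\tau_r,0)$ or $(0,0)$, according as register $i$ executes hold, load or max at time $r$. Then $\{\alpha^r\}$ and $\{\beta^r\}$ are signals independent of $w$. By (3.3),

$$y^{r+1}=\max\{\,y^r+\alpha^r,\ \Gamma y^r+\beta^r\,\},\tag{3.4}$$

where the maximum is taken coordinatewise.

To realize (3.4), we use the change of variables that relates a reflected process to its regulator (cf. [HaR81]). Give each register one entry of the residual, and one variable whose column is the corresponding unit vector. Let $u^r$ and $x_R^r$ be the vectors of these entries and variables at the start of sweep $r$. Let $\bar u^r$ be the value of $u$ after the register variables have been visited. By Lemma 4 we can end the sweep so that

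$$u^{r+1}=\Gamma\bar u^r+\phi^r,\qquad\phi^r=\alpha^{r+1}-\beta^{r+1}+\beta^r-\Gamma\alpha^r.\tag{3.5}$$

We claim that, for all $r$,

$$x_R^r+u^r=(y^r+\alpha^r)-(\Gamma y^r+\beta^r).\tag{3.6}$$

For $r=0$ we take this as the definition of $u^0$, which is a part of $b$ and is affine in $w$. If (3.6) holds for $r$, then Lemma 3 (b) and (3.4) give

$$x_R^{r+1}=y^{r+1}-\Gamma y^r-\beta^r,\qquad\bar u^r=y^r-y^{r+1}+\alpha^r.\tag{3.7}$$

Substituting these into (3.5) gives (3.6) for $r+1$. So (3.6) and (3.7) hold for all $r$.

We now prove (a). Add to the machine one register, labeled $*$, with input $(\Gamma y)_*=y_1/4$. It starts at zero, always executes max, and feeds no register. The enlarged matrix has norm at most $3/4$, and (3.4) holds with $\alpha_*^r=\beta_*^r=0$. So the derivation of (3.7) applies to the enlarged machine.

By Lemma 5, the values taken by $y_1^r$ are $0$ and the numbers $w_1^k$. Since $w^k\to0$, we obtain

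$$x_*^{r+1}=y_*^{r+1}-y_1^r/4\ \longrightarrow\ \tfrac14\sup_kw_1^k.$$

Dividing the column of $x_*$ by 4 multiplies this variable by 4 and changes nothing else. The register columns are mutually orthogonal, so we may list $x_*$ first. Every coordinate is visited once per sweep, and (a) follows.

We turn to (b), and return to the original machine. Enlarge the residual to $(u,u',u'',o)$, with $u',u''\in\mathbb R^m$ and $o\in\mathbb R^\ell$. Denote the new unit vectors by $e_i'$, $e_i''$ and $e_j^o$. Fix a rational $\varepsilon>0$ with $8\varepsilon\|L\|<1/4$. Introduce $\ell$ *output* variables with columns $\varepsilon e_j^o$, and $m$ *gate* variables with columns $e_i'$. A sweep visits, in turn:

1. the output variables, the register variables and the gate variables;
2. the pairs $\pm(e_i'-e_i'')$, which replace both $u'$ and $u''$ by their average;
3. the gate variables again;
4. the pairs of Lemma 4 for the map
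$$\Theta(u,u',u'',o)=\big(\Gamma u,\ \Pi u/4,\ 0,\ 8\varepsilon Lu''\big).$$

Here $\|\Theta\|<1$, and only the $m$ gate variables are visited twice. It remains to choose the signal and the initial residual.

The $u$-part of the signal is given by (3.5), so (3.7) still holds. Put $v^0=0$ and $v^{r+1}=\Pi(y^r-y^{r+1})/4$. By (3.3) and Lemma 5,

$$\|v^r\|\le\tau_r,\qquad v^{kp+2}=\Pi w^k/4.\tag{3.8}$$

Let $\sigma_r=-1$ if $r\equiv2\pmod p$, and $\sigma_r=1$ otherwise. Take the $u'$-part of the signal to be $\sigma_{r+1}\tau_{r+1}\mathbf 1-\Pi\alpha^r/4$, and the $u''$-part to be $-4\tau_{r+1}\mathbf 1$. By (3.7), every sweep $r\ge1$ then starts with

$$u'=v^r+\sigma_r\tau_r\mathbf 1,\qquad u''=-4\tau_r\mathbf 1.$$

We choose $b$ so that this also holds for $r=0$.

Suppose that the gate variables are zero at the start of sweep $r$, as they are for $r=0$. There are two cases.

(i) $\sigma_r=1$. The entries of $u'$ lie in $[0,2\tau_r]$, so the first visit moves them entirely into the gate variables. Averaging gives $u'=u''=-2\tau_r\mathbf 1$. The second visit returns the gate variables to zero.

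(ii) $\sigma_r=-1$. The entries of $u'$ are nonpositive, so the first visit changes nothing. Averaging gives $u'=u''=v^r/2-(5/2)\tau_r\mathbf 1\le0$. The second visit also changes nothing.

By induction, the gate variables are zero at the start of every sweep.

Take the $o$-part of the signal to be $16\varepsilon\tau_rL\mathbf 1$ in case (i) and $20\varepsilon\tau_rL\mathbf 1$ in case (ii). This cancels the terms in $\tau_r$. By (3.8), sweep $r+1$ starts with $o=\varepsilon L\Pi w^k$ if $r=kp+2$, and with $o=0$ otherwise. Finally, let the $o$-part of $b$ be $\varepsilon\eta$.

Each sweep adds $o/\varepsilon$ to the output variables and takes the positive part. By (3.2), taking the positive part has no effect. So the output variables run through the partial sums in (3.2), and (b) follows. **Q.E.D.**

## 4. Characterization of the Limits of Coordinate Descent

Let $\mathcal G$ be the set of real numbers that occur as a coordinate of $\lim_kF^k(z^0)$, where $F$ is a piecewise affine map of some $\mathbb R^d$ into itself, $z^0\in\mathbb Q^d$, and the convergence is geometric. No symmetry or descent property is required of $F$.

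Theorem 2 concerns orbits that tend to zero. We cannot simply translate the limit of $F^k(z^0)$ to the origin, since it may be irrational. The next lemma removes this difficulty.

**Lemma 6.** Let $F$ be piecewise affine, with $F(z^\infty)=z^\infty$. There are a rational affine map $\Lambda$ with $\Lambda(z^\infty)=0$, and a piecewise linear map $D$, such that

$$F(z)=z+D(\Lambda(z))\qquad\text{for all }z\text{ near }z^\infty.\tag{4.1}$$

**Proof.** Choose the coordinates of $\Lambda$ to span, over $\mathbb Q$, the rational affine functions that vanish at $z^\infty$. We claim that each piecewise affine function agrees near $z^\infty$ with a function $\lambda+\psi\circ\Lambda$, where $\lambda$ is rational affine and $\psi$ is piecewise linear.

The claim is clear for affine functions, and it is preserved by rational linear combinations. Consider the maximum of $\lambda_1+\psi_1\circ\Lambda$ and $\lambda_2+\psi_2\circ\Lambda$. If $\lambda_1(z^\infty)\ne\lambda_2(z^\infty)$, the maximum agrees locally with one of the two. Otherwise $\lambda_2-\lambda_1=\psi_0\circ\Lambda$ for some rational linear $\psi_0$, and the maximum is $\lambda_1+\max\{\psi_1,\psi_0+\psi_2\}\circ\Lambda$. This proves the claim.

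Apply it to each coordinate of $F(z)-z$. There $\lambda(z^\infty)=0$, so $\lambda$ can be absorbed into $\psi\circ\Lambda$. **Q.E.D.**

**Theorem 3.** Let $m\ge0$ be an integer and let $\xi\in\mathbb R^\ell$ be nonnegative. The following are equivalent.

(a) There are a rational instance of (P) whose matrix has positive diagonal, a rational starting point, and an order of excess at most $m$, such that $\xi_1,\dots,\xi_\ell$ are coordinates of the limit of coordinate descent.

(b) Each $\xi_i$ belongs to $\mathcal G$, and $\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{1,\xi_1,\dots,\xi_\ell\}\le m+1$.

When they hold, the instance can be taken of the form (3.1), with $x^0=0$.

**Proof.** A sweep of coordinate descent on rational data is a piecewise affine map. So (a) implies (b) by (C2) and Theorem 1.

Assume (b). If $\xi$ is rational, take $A=I$, $b=\xi$ and the cyclic order. Otherwise, let $U$ be the smallest rational affine subspace containing $\xi$. The rational affine functions on $\mathbb R^\ell$ form a space of dimension $\ell+1$, and those vanishing at $\xi$ form a subspace of dimension $\ell-\dim U$. The span in (b) therefore has dimension $1+\dim U$. So $m'=\dim U$ satisfies $1\le m'\le m$.

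Run the iterations for $\xi_1,\dots,\xi_\ell$ side by side and reorder their coordinates. This gives a rational orbit $z^k=F^k(z^0)$, converging geometrically to a fixed point $z^\infty$ whose first $\ell$ coordinates are $\xi$. Let $\eta^k$ be the orthogonal projection of $(z_1^k,\dots,z_\ell^k)$ onto $U$. Then $\eta^k\to\xi$, and

$$\eta^k=\zeta+LL'z^k$$

for a rational vector $\zeta$ and rational matrices $L$ and $L'$, where $L$ has $m'$ columns.

If $\xi_i=0$, then the $i$-th coordinate vanishes on $U$, so $\eta_i^k=0$. Hence $\eta^k\ge0$ for all large $k$. After discarding finitely many iterates, we may assume that $\eta^k\ge0$, and that (4.1) holds at $z^k$, for every $k\ge0$.

Let $\Lambda_0$ be the linear part of $\Lambda$, and define

$$G(a,y)=\big(L'D(y),\ y+\Lambda_0D(y)\big),\qquad w=(0,\Lambda(z^0)),$$

where $a\in\mathbb R^{m'}$. Then $G$ is piecewise linear and $w$ is rational. By (4.1),

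$$G^k(w)=\big(L'(z^k-z^{k-1}),\ \Lambda(z^k)\big),\qquad\forall\,k\ge1,$$

and this tends to zero geometrically. With $\eta=\eta^0$, the partial sums in (3.2) are $\eta^0,\eta^0,\eta^1,\eta^2,\dots$. Theorem 2 (b), with $W=\{w\}$ and $m'$ in place of $m$, gives (a). **Q.E.D.**

Thus, for rational data, the numbers reached with excess zero are exactly the nonnegative rationals. The numbers reached with excess one are already all the nonnegative elements of $\mathcal G$. A larger excess yields no new numbers, but it allows more independent ones in the same limit.

## 5. Application to Hildreth's Method and Its Periodic Variants

We first put Theorem 2 in a convenient form.

**Corollary 1.** Let $F:\mathbb R^d\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^m$ be piecewise affine, with $m\ge1$. Let $Z$ be a bounded set with $F(Z)\subseteq Z$ and $g\ge0$ on $Z$, and let $\theta\in(0,1)$ be rational. For each of the two functions

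$$\sup_{k\ge0}\theta^kg_1(F^k(z)),\qquad\qquad\sum_{k\ge0}\theta^kg(F^k(z)),\tag{5.1}$$

there are a rational $A$ and a rational affine map $b(z)$ such that, for all $z\in Z$, the function gives the leading coordinates of the limit of coordinate descent on (3.1) from $x^0=0$. The order is cyclic for the first function, and has excess $m$ for the second.

**Proof.** Multiply every constant term in the expressions for $F$ and $g$ by a new variable $\lambda$. This gives piecewise linear maps with $\hat F(\lambda z,\lambda)=\lambda F(z)$ and $\hat g(\lambda z,\lambda)=\lambda g(z)$ for $\lambda>0$. Put

$$G(a,z,\lambda)=\big(\hat g(z,\lambda),\ \theta\hat F(z,\lambda),\ \theta\lambda\big).$$

For $k\ge1$,
$$G^k(0,z,1)=\big(\theta^{k-1}g(F^{k-1}(z)),\ \theta^kF^k(z),\ \theta^k\big).$$
Apply Theorem 2 with $W=\{(0,z,1)\mid z\in Z\}$, $L=I$ and $\eta=0$. **Q.E.D.**

We also need the following form of the encoding in [Moo90], [KCG94]. A short proof is included in Appendix A.

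**Fact 2.** Consider a one-tape Turing machine with symbols $0$ (blank) and $1$, whose states are numbered by integers. There are a computable encoding of its configurations with finitely many ones by a bounded set $Z\subset\mathbb Q^3$, and a piecewise affine $F:\mathbb R^3\to\mathbb R^3$, such that $F$ performs one step of the machine on $Z$ and fixes the halted configurations. The first coordinate of a code is the number of the state.

On $Z$, the indicator of state $j$ is the piecewise affine function $[1-|z_1-j|]^+$.

**Theorem 4.** There is a fixed rational matrix $A$ with the following properties. For rational $b$, let $x^\infty(b)$ be the limit of Hildreth's method on (3.1) from $x^0=0$. Then $x^\infty(b)$ is rational, but:

(a) no algorithm decides, given $b$, whether $x_1^\infty(b)=0$;

(b) no computable function of $b$ bounds the denominator of $x_1^\infty(b)$.

**Proof.** Rationality follows from Theorem 1. Apply Fact 2 to a Turing machine whose halting problem is undecidable, and let $g$ be the indicator of its halting state. Use the first function in (5.1) with $\theta=1/2$. If $z$ encodes a configuration, then

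$$x_1^\infty(b(z))=\begin{cases}2^{-k}&\text{if the machine halts after exactly }k\text{ steps},\\0&\text{if it never halts.}\end{cases}$$

This proves (a). A computable bound on the denominator would bound $k$, and would thus decide halting. This proves (b). **Q.E.D.**

**Remark 2.** The input can be placed in the starting point instead of in $b$. The product in Fact 1 fixes no nonzero vector, so the columns of the corresponding pairs span the residual space. Hence any rational initial residual equals $-Ax^0$ for a computable rational $x^0\ge0$ supported on these pairs. By Lemma 3 (a), the values of the paired variables have no further influence on the residual. So Theorem 4 also holds for the single problem (3.1) with $b=0$, with $x^0$ as the input.

**Theorem 5.** For each $m\ge1$ there are a rational instance of (3.1) and an order of excess $m$ for which the limit of coordinate descent from $x^0=0$ has $m$ algebraically independent coordinates. Both bounds in Theorem 1 (a) are therefore attained for $\mathbb K=\mathbb Q$.

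**Proof.** Take a Turing machine that repeatedly replaces a block of $N$ ones by a block of $2^N$ ones, in time polynomial in $2^N$. After each replacement, let it spend one time step in one of $m$ special states, using these states in rotation.

Start it with a single one, and let $n_k$ be the time of its $k$-th visit to a special state. Put $N_0=1$ and $N_k=2^{N_{k-1}}$. Then $n_k$ lies between $N_k-1$ and a fixed polynomial in $N_k$, so $n_{k+1}/n_k\to\infty$.

Let $g$ consist of the indicators of the special states. The second function in (5.1), with $\theta=1/2$, gives a limit whose leading coordinates are

$$\xi_i=\sum_{k\equiv i\ (\mathrm{mod}\ m)}2^{-n_k},\qquad i=1,\dots,m.$$

Their independence follows from a classical argument for lacunary series (cf. [vNe28]). Suppose that $P(\xi)=0$, where $P$ is a nonzero integer polynomial of least possible total degree $\nu$. Let $\xi^k$ be obtained from $\xi$ by keeping only the terms with indices up to $k$. Then $2^{\nu n_k}P(\xi^k)$ is an integer, while $P(\xi^k)=O(2^{-n_{k+1}})$. So $P(\xi^k)=0$ for all large $k$.

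If $k\equiv i\pmod m$, the points $\xi^{k-1}$ and $\xi^k$ differ only in coordinate $i$. For large $k$, Rolle's theorem gives a zero of $\partial_iP$ between them. Letting $k\to\infty$, we obtain $\partial_iP(\xi)=0$ for every $i$. Some $\partial_iP$ is nonzero and has degree less than $\nu$, which is a contradiction. **Q.E.D.**

The excess also governs how the limit can depend on the data.

**Example 1 (a parabola and the Takagi function).** Let $Z=[0,1]$ and $F(z)=g(z)=\min\{2z,2-2z\}$. For $\theta=1/4$, the sum in (5.1) is $4z(1-z)$. For $\theta=1/2$, it is twice Takagi's continuous nowhere differentiable function. [See [HaY84] for both series.]

Each of these functions is thus a coordinate of the limit, with $b$ affine in $z$, when one coordinate is visited twice. Neither can arise with excess zero. Indeed, Theorem 1 (b) and Baire's theorem show that a continuous function arising with excess zero is affine on some interval.

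**Example 2 (space-filling limits).** Let $Z=[0,1]$. Let $F_0$ equal $3z$, $2-3z$ and $3z-2$ on the successive thirds of $Z$, and let $g_0(z)=\min\{1,[3z-1]^+\}$. If $z=\sum_{j\ge0}2d_j3^{-j-1}$ with $d_j\in\{0,1\}$, then $g_0(F_0^j(z))=d_j$.

Take $F=F_0^m$, $g_i=(g_0\circ F_0^{i-1})/2$ for $i=1,\dots,m$, and $\theta=1/2$. At such a $z$, coordinate $i$ of the sum in (5.1) is $\sum_kd_{mk+i-1}2^{-k-1}$. This is a variant of Schoenberg's curve [Sch38]. Thus, with excess $m$, the first $m$ coordinates of the limit fill the cube $[0,1]^m$ as $b$ moves along a line segment.

No order of excess $m\ge1$ can do the same for a cube of dimension $m+1$. To see this, let $b$ be affine in $z\in[0,1]$, and let $\psi(z)$ consist of any $m+1$ coordinates of the limit. The map $\psi$ is Borel, being a pointwise limit of continuous maps. By Theorem 1 (b), the interval $[0,1]$ is covered by countably many Borel sets of the form

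$$Z'=\{\,z\mid\langle a,\psi(z)\rangle=\mu z+\mu'\,\},\qquad a\ne0.$$

If $\mu=0$, then $\psi(Z')$ lies in a hyperplane. If $\mu\ne0$, then $\psi(Z')$ meets each hyperplane orthogonal to $a$ in at most one point. It is analytic, hence measurable, so it has measure zero by Fubini's theorem. Therefore $\psi([0,1])$ has measure zero in $\mathbb R^{m+1}$.

**Remark 3.** Our instances are large and degenerate, and the orders of positive excess are designed together with them. We do not know the least dimension in which an irrational limit occurs. Nor do we know whether one can occur for the symmetric order $1,2,\dots,n,n-1,\dots,2$.

## Appendix A.

**Proof of Fact 1.** For an integer $k\ge2$, consider the lines in $\mathbb R^2$ spanned by $(k-j,j)$, for $j=0,\dots,k$. Projecting $(1,0)$ onto them in succession gives $(0,\lambda)$, where $\lambda$ is rational. It equals the product of the cosines of the $k$ angles between consecutive lines. Each angle is $O(1/k)$, so $\lambda\to1$ as $k\to\infty$. Fix $k$ with $\lambda^2>\|T\|$, and put $S=T/\lambda^2$.

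The matrix $I-S^TS$ is rational and positive definite. It has a rational $LDL^T$ factorization, and every positive rational is a sum of squares of rationals. Hence $I-S^TS=R^TR$ for some rational rectangular matrix $R$. The two $N'\times N$ matrices

$$U_1=\begin{bmatrix}S\\R\end{bmatrix},\qquad U_0=\begin{bmatrix}I\\0\end{bmatrix}$$

then have orthonormal columns. For $U\in\{U_0,U_1\}$, define

$$V_j(U)=\{\,((k-j)s,\ jUs)\mid s\in\mathbb R^N\,\}.$$

Since $U^TU=I$, the projection of $(\alpha s,\beta Us)$ onto $V_j(U)$ is $(\alpha's,\beta'Us)$, where $(\alpha',\beta')$ is the projection of $(\alpha,\beta)$ onto the $j$-th line.

Projecting onto $V_0(U_1),\dots,V_k(U_1)$ therefore takes $(s,s')$ to $(0,\lambda U_1s)$. Projecting next onto $V_k(U_0)$ gives $(0,\lambda U_0Ss)$. Projecting onto $V_{k-1}(U_0),\dots,V_0(U_0)$ then gives $(\lambda^2Ss,0)=(Ts,0)$.

Each of these subspaces is rational, so its orthogonal complement has a rational orthogonal basis. The projection onto the subspace is the product of the projections onto $a^\perp$, as $a$ runs through this basis. **Q.E.D.**

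**Proof of Fact 2.** Read the tape to the right from the scanned cell, and to the left from the cell before it. Encode each of the two strings $d_0d_1\cdots$ by $\sum_j2d_j3^{-j-1}$. Together with the number of the state, this gives a point of $\mathbb Q^3$.

Removing a leading symbol $d$ acts on a code by $z\mapsto3z-2d$, and prefixing one acts by $z\mapsto(z+2d)/3$. The state and the two leading symbols determine a box $Q=\{j\}\times I\times I'$, where $I,I'\in\{[0,1/3],[2/3,1]\}$. On the codes in $Q$, one step of the machine is therefore a rational affine map $F_Q$. For a halting state we take $F_Q$ to be the identity.

There are finitely many boxes, and they are compact and disjoint. The distance $\operatorname{dist}_\infty(z,Q)$ in the maximum norm is piecewise affine. So, for a large integer $K$, the coordinatewise maximum

$$F(z)=\max_Q\big\{F_Q(z)-K\operatorname{dist}_\infty(z,Q)\,\mathbf 1\big\}$$

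is piecewise affine and agrees with $F_Q$ on each $Q$. **Q.E.D.**

## References

[BBKT01] Blondel, V. D., Bournez, O., Koiran, P. and Tsitsiklis, J. N., "The Stability of Saturated Linear Dynamical Systems Is Undecidable," *J. Comput. System Sci.*, 62 (2001), 442-462.

[BoP22] Bolte, J. and Pauwels, E., "Curiosities and Counterexamples in Smooth Convex Optimization," *Math. Prog.*, 195 (2022), 553-603.

[ChM69] Chazan, D. and Miranker, W., "Chaotic Relaxation," *Linear Algebra Appl.*, 2 (1969), 199-222.

[Cry71] Cryer, C. W., "The Solution of a Quadratic Programming Problem Using Systematic Overrelaxation," *SIAM J. Control*, 9 (1971), 385-392.

[GlI26] Gladin, E. and Ibodova, E., "Boundary Geometry and Global Rates of Cyclic Coordinate Descent for SVM Duals," arXiv:2609.39240 (2026).

[HLP52] Hardy, G. H., Littlewood, J. E. and Pólya, G., *Inequalities*, 2nd ed., Cambridge University Press (1952).

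[HaR81] Harrison, J. M. and Reiman, M. I., "Reflected Brownian Motion on an Orthant," *Ann. Probab.*, 9 (1981), 302-308.

[HaY84] Hata, M. and Yamaguti, M., "The Takagi Function and Its Generalization," *Japan J. Appl. Math.*, 1 (1984), 183-199.

[Hil57] Hildreth, C., "A Quadratic Programming Procedure," *Naval Res. Logist. Quart.*, 4 (1957), 79-85.

[Kel65] Keller, H. B., "On the Solution of Singular and Semidefinite Linear Systems by Iteration," *SIAM J. Numer. Anal.*, 2 (1965), 281-290.

[KBGSV20] Klopfenstein, Q., Bertrand, Q., Gramfort, A., Salmon, J. and Vaiter, S., "Model Identification and Local Linear Convergence of Coordinate Descent," arXiv:2010.11825 (2020).

[KCG94] Koiran, P., Cosnard, M. and Garzon, M., "Computability with Low-Dimensional Dynamical Systems," *Theoret. Comput. Sci.*, 132 (1994), 113-128.

[KuW89] Kuo, K.-H. and Wu, P. Y., "Factorization of Matrices into Partial Isometries," *Proc. Amer. Math. Soc.*, 105 (1989), 263-272.

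[KwP70] Kwapień, S. and Pełczyński, A., "The Main Triangle Projection in Matrix Spaces and Its Applications," *Studia Math.*, 34 (1970), 43-68.

[LuT89] Luo, Z.-Q. and Tseng, P., "On the Convergence of a Matrix Splitting Algorithm for the Symmetric Linear Complementarity Problem," Report LIDS-P-1884, M.I.T. (1989); revised version in *SIAM J. Control Optim.*, 29 (1991), 1037-1060. [Our numbering refers to the report.]

[LuT92a] Luo, Z.-Q. and Tseng, P., "Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem," *SIAM J. Optim.*, 2 (1992), 43-54.

[LuT92b] Luo, Z.-Q. and Tseng, P., "On the Convergence of the Coordinate Descent Method for Convex Differentiable Minimization," *J. Optim. Theory Appl.*, 72 (1992), 7-35.

[Moo90] Moore, C., "Unpredictability and Undecidability in Dynamical Systems," *Phys. Rev. Lett.*, 64 (1990), 2354-2357.

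[Oik99] Oikhberg, T., "Products of Orthogonal Projections," *Proc. Amer. Math. Soc.*, 127 (1999), 3659-3669.

[Osw94] Oswald, P., "On the Convergence Rate of SOR: A Worst Case Estimate," *Computing*, 52 (1994), 245-255.

[Sch38] Schoenberg, I. J., "On the Peano Curve of Lebesgue," *Bull. Amer. Math. Soc.*, 44 (1938), 519.

[SiO03] Šíma, J. and Orponen, P., "Continuous-Time Symmetric Hopfield Nets Are Computationally Universal," *Neural Comput.*, 15 (2003), 693-733.

[Tib17] Tibshirani, R. J., "Dykstra's Algorithm, ADMM, and Coordinate Descent: Connections, Insights, and Extensions," arXiv:1705.04768 (2017).

[vNe28] von Neumann, J., "Ein System algebraisch unabhängiger Zahlen," *Math. Ann.*, 99 (1928), 134-141.

[WaL14] Wang, P.-W. and Lin, C.-J., "Iteration Complexity of Feasible Descent Methods for Convex Optimization," *J. Mach. Learn. Res.*, 15 (2014), 1523-1548.
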